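# The Optimal Convergence Rate of Trainable Sparse Coding on Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Unrolled networks such as LISTA approximate the Lasso with fewer layers than ISTA needs iterations. Moreau and Bruna attributed this gain to a unitary factorization of the Gram matrix. They proved $O(1/K)$ bounds with improved constants, and reported that a Fourier dictionary, which lacks a good factorization, is not accelerated. How small $K$ trained layers can make the cost was left open.

In this paper we determine this quantity, up to a constant factor, in the high-dimensional limit of their synthetic experiments. Among all networks of depth $K$ with bounded spectral norms, of any width and with any Lipschitz activations, the smallest cost gap per atom is $\Theta(\gamma^K)$. The rate $\gamma$ is an explicit function of the spectrum of the dictionary and of the proportion $s$ of active atoms. With aspect ratio $\delta$,
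$$\gamma_{\rm Gaussian}=\frac{s(1-s)}{\delta-s^2},\qquad \gamma_{\rm Fourier}=\frac{s(1-\delta)}{\delta(1-s)} .$$
At given $s$ and $\delta$, the Fourier rate is the fastest among all incoherent dictionaries. We also show that LISTA reaches, at a depth independent of the regularization $\lambda$, a cost for which factorization networks with bounded steps need $\Omega(1/\lambda)$ layers.

## 1 Introduction

Given a dictionary $D\in\mathbb R^{n\times m}$ with Gram matrix $B=D^{\mathsf T}D$, a sparse code of $x\in\mathbb R^n$ is a minimizer $z^*$ of the Lasso cost
$$F(z)=\tfrac12|x-Dz|^2+\lambda\|z\|_1 .\tag{1}$$
ISTA and FISTA (Beck & Teboulle, 2009) minimize it by alternating linear maps with the soft threshold $h_\theta(r)=\operatorname{sign}(r)(|r|-\theta)_+$. Gregor & LeCun (2010) proposed to train these maps, which gives the LISTA layers $z_{k+1}=h_{\theta_k}(W_g^{(k)}z_k+W_e^{(k)}x)$.

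Moreau & Bruna (2017a,b) asked which estimator of $z^*$ is best under a finite budget. They studied splitting schemes built on factorizations $A^{\mathsf T}SA\succeq B$, with $A$ unitary and $S$ diagonal, and improved the constant in the bound of ISTA. Their experiments on Bernoulli–Gaussian codes led them to two further conclusions. Learned schemes fall back to the rate of ISTA after a few layers. Moreover, the factorization seems necessary, because training brought little on a Fourier dictionary.

Later work has mostly given upper bounds. Chen et al. (2018) and Liu et al. (2019) prove linear convergence to a planted sparse vector, and the latter give a lower bound for a restricted family of LISTA parameters. For the cost (1), Ablin et al. (2019) show that if the parameters and outputs of a coupled LISTA converge, the limit layer is an ISTA step. Borgerding et al. (2017) observed numerically that training does not improve on vector approximate message passing (VAMP) for signal recovery. The closest lower bounds are those of Celentano et al. (2020) and, for spiked matrices, Dudeja et al. (2024). They concern the estimation of a planted signal by algorithms that multiply by the data matrix or by spectral functions of it. Like oracle lower bounds, they do not apply to trained weights, which may depend on $D$ in any way.

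We prove matching bounds for the cost (1) that allow such weights, for every $\lambda>0$. The lower bound is the main contribution. We expand an asymptotic minimizer in polynomials indexed by trees, and prove that a bounded network of depth $K$ is uncorrelated with every tree of height greater than $K$. The share of energy in these trees turns out to be the survival probability of a branching process with mean $\gamma$.

The algorithm that attains the bound is known. It is orthogonal AMP, or VAMP (Ma & Ping, 2017; Rangan et al., 2019), a form of Peaceman–Rachford splitting (Manoel et al., 2018). Describing the Lasso by a scalar fixed point follows Bayati & Montanari (2012) and Gerbelot et al. (2020). The recursion on correlations goes back to Bolthausen (2014), and Çakmak & Opper (2019) computed a rate of this kind for Ising models. Tree expansions of message passing appear in Bayati et al. (2015) and Jones & Pesenti (2025), and for deterministic or semirandom matrices in Dudeja et al. (2023) and Gorini et al. (2026). Obtaining Gaussian limits from small contractions is the idea of Nualart & Peccati (2005).

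Section 2 states and interprets the main theorem. Section 3 applies it to the architectures and dictionaries of Moreau and Bruna. The longer proofs are in the appendices.

## 2 The Best Possible Acceleration

### 2.1 Bounded Networks on Incoherent Dictionaries

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the spectral norm of matrices, and $\|\cdot\|_{\max}$ for their largest absolute entry. For random arrays of any size, $\langle v,v'\rangle_m=\frac1m\mathbb E\langle v,v'\rangle$ and $\|v\|_m^2=\langle v,v\rangle_m$. Limits are taken as $m\to\infty$.

**Dictionaries.** A deterministic sequence of dictionaries is *incoherent* if the spectrum of $B$ lies in a fixed set $\{0\}\cup[L_0,L]$ with $L_0>0$, and there is a probability measure $\nu$ on this set with
$$\Big\|B^j-\Big(\int\ell^j\,d\nu(\ell)\Big)\mathbf I\Big\|_{\max}\to0\qquad\text{for every }j\ge1.\tag{2}$$
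For $j=1$ this says that the mutual coherence vanishes. We assume that $\delta=1-\nu(\{0\})$ lies in $(0,1)$. By polynomial approximation, (2) extends to continuous functions of $B$, including the projector $P$ onto its range.

**Inputs.** We take $x=D\bar z$ with $\bar z_i=\psi(g_i)$, where $g\sim N(0,\mathbf I_m)$ and $\psi\ne0$ is odd and Lipschitz. Let $Z$ have the law of $\bar z_i$, and let $G$ be an independent standard Gaussian.

This covers the Bernoulli–Gaussian law, which is $N(0,\sigma^2)$ with probability $\rho$ and $0$ otherwise. Its monotone transport $\psi$ vanishes on an interval around $0$. To the right of this interval, $\psi'(g)$ is $\sigma$ times the ratio of the Gaussian hazard rates at $g$ and $\psi(g)/\sigma$, which is bounded.

**Networks.** A network $\Phi$ of depth $K$ computes
$$w^0=x,\qquad u^k=b^k+\sum_{j<k}W^{kj}w^j,\qquad w^k_a=\sigma_{k,a}(u^k_a),\qquad \Phi(x)=u^{K+1}\in\mathbb R^m,\tag{3}$$
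where each $\sigma_{k,a}:\mathbb R\to\mathbb R$ is 1-Lipschitz. The widths are arbitrary, and all parameters may depend on $D$, $\psi$ and $\lambda$. A sequence of networks is *bounded* if $\sup_m\max_{k,j}\|W^{kj}\|<\infty$. LISTA, its momentum version LFISTA and the factorization network FacNet all have the form (3). We study
$$\operatorname{gap}(\Phi)=\tfrac1m\,\mathbb E\big[F(\Phi(x))-F(z^*)\big].$$

### 2.2 High-dimensional Analysis

For $s\in(0,\delta)$, define $\beta,\kappa,\gamma>0$ by
$$\int\frac{\ell}{\ell+\beta}\,d\nu=s,\qquad \kappa^2=\frac1{s^2}\int\Big(\frac{\ell}{\ell+\beta}\Big)^2d\nu-1,\qquad \gamma=\frac{\kappa^2s}{1-s}.\tag{4}$$
Cauchy–Schwarz gives $\kappa^2\ge\kappa_0^2:=(1-\delta)/\delta$. The second integral is smaller than the first, so $\gamma<1$. The value of $s$ is fixed by $\lambda$ as follows.

**Lemma 2.1.** *For every $\lambda>0$ there are $s\in(0,\delta)$ and $t,\theta>0$ such that, with $\phi(r)=(h_\theta(r)-sr)/(1-s)$,*
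$$s=\mathbb P(|Z+\sqrt tG|>\theta),\qquad \lambda=\frac{\theta\beta s}{1-s},\qquad t=\kappa^2\,\mathbb E\big(Z-\phi(Z+\sqrt tG)\big)^2.\tag{5}$$

Fix such a solution. Lemma B.2 constructs from it an asymptotic minimizer of (1) in which a proportion $s$ of the atoms is active. Expand in orthonormal Hermite polynomials:
$$Z-\phi(Z+\sqrt tG)=\sum_{j\ge0}a_j(Z)H_j(G),\qquad p_j=\frac{\kappa^2}{t}\,\mathbb E\,a_j(Z)^2.\tag{6}$$
By (5), $\sum_jp_j=1$. At $Z+\sqrt tG$ we have $\mathbb E\phi'=0$ and $\mathbb E\phi'^2=s/(1-s)$, so $\sum_jjp_j=\kappa^2\mathbb E\phi'^2=\gamma$. Let $\pi_K$ be the probability that a Galton–Watson process with offspring law $(p_j)$ reaches generation $K+1$.

**Theorem 2.2.** *There are $c,C>0$, depending only on $\nu,L,\psi,\lambda$ and the solution of (5), such that the following holds for every $K\ge0$.*

*(i) Every bounded sequence of networks of depth $K$ satisfies*
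$$\liminf_m\ \operatorname{gap}(\Phi)\ \ge\ \frac{\beta^2s^2t}{2L\kappa^2}\,\pi_K\ \ge\ c\,\gamma^K .$$

*(ii) Some sequence of networks of depth $K$ satisfies $\limsup_m\operatorname{gap}(\Phi)\le C\gamma^K$. It uses only soft thresholds, and has width at most $Cm$ and spectral norms at most $C$.*

**Remarks.** The lower bound depends neither on the widths nor on the value of the norm bound. Some restriction is needed, since one unrestricted hidden layer is a universal approximator. The proof bounds $\frac12\|D(\Phi-z^*)\|_m^2$ from below, so it also applies to the regression loss $\|\Phi-z^*\|_m^2$ of Gregor and LeCun. The theorem implies that all solutions of (5) give the same $\gamma$.

**Corollary 2.3.** *The least depth at which bounded networks reach asymptotic gap $\varepsilon$ is $\log(1/\varepsilon)/\log(1/\gamma)+O(1)$ as $\varepsilon\to0$. Moreover*
$$\gamma\ge\frac{s(1-\delta)}{\delta(1-s)},$$
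*with equality exactly when $\nu$ is concentrated on $0$ and one other point, as for tight frames.*

*Proof.* The first claim restates the theorem. The second is $\kappa^2\ge\kappa_0^2$, where equality requires $\ell/(\ell+\beta)$ to be $\nu$-almost surely constant on $\ell>0$. ∎

### 2.3 Interpretation

#### 2.3.1 The steady regime

Theorem 2.2 gives a precise form to the diminishing returns observed by Moreau and Bruna. In the long run a layer can multiply the gap by $\gamma$, and by nothing smaller. Apart from its first few and last two layers, the network in (ii) repeats one explicit layer. Untied weights, longer memory, extra width and learned activations can therefore save only a bounded number of layers, whatever the target accuracy.

#### 2.3.2 The role of the dictionary and of the input distribution

Among incoherent dictionaries, the eigenvectors of $B$ do not affect the rate. What matters is the spread of the eigenvalues, since
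$$\gamma=\frac{\operatorname{Var}_\nu\big(\ell/(\ell+\beta)\big)}{s(1-s)}.$$
Moreau and Bruna also left open the gain from adapting to the input distribution. In our model, this distribution and $\lambda$ enter the rate only through $s$.

## 3 Consequences for Trainable Architectures

### 3.1 Optimal Networks and Factorization Networks

**An optimal network.** Let $J=B(B+\beta\mathbf I)^{-1}$. The network of Theorem 2.2(ii) iterates
$$z_0=0,\qquad z_{k+1}=\varphi_k\big((\mathbf I-J/s)\,z_k+s^{-1}(B+\beta\mathbf I)^{-1}D^{\mathsf T}x\big).\tag{7}$$
Each $\varphi_k$ is a finite linear combination of soft thresholds, where $h_0$ is the identity. Thus (7) is a LISTA network whose width is a constant multiple of $m$. After a bounded number of layers, $\varphi_k=\phi$. The network ends with one layer using $h_\theta$ and one ISTA step.

**Factorization network.** FacNet starts from $z_0=0$ and iterates
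$$z_{k+1}=A_k^{\mathsf T}h_{\lambda S_k^{-1}}\big(A_kz_k-S_k^{-1}A_k(Bz_k-D^{\mathsf T}x)\big).$$
Here $A_k$ is orthogonal and $S_k$ is positive diagonal. As in the analysis of Moreau and Bruna, we require $A_k^{\mathsf T}S_kA_k\succeq B$. ISTA is a special case.

**Proposition 3.1.** *Let $\ell_0=\sqrt{2\delta(1-\delta)\mathbb EZ^2/\pi}$.*

*(i) Every sequence of depth-$K$ FacNets with $\sum_{k<K}\|S_k^{-1}\|\le\Sigma$ satisfies*
$$\liminf_m\frac{\mathbb EF(z_K)}{\lambda m}\ge\ell_0-\lambda\Big(4\Sigma+\frac1{2L_0}\Big).$$

*(ii) For each $K\ge2$, one LISTA network of depth $K$, width $m$ and spectral norms at most $C$ satisfies $\mathbb EF(z_K)/(\lambda m)\le\mathbb E|Z|+CK^{-1/3}$ for all $\lambda>0$. Here $C$ depends only on $L_0,L,\psi$.*

For Bernoulli–Gaussian codes, $\ell_0/\mathbb E|Z|=\sqrt{\delta(1-\delta)/\rho}$. This exceeds $2$ at the values $\delta=0.64$, $\rho=1/20$ used by Moreau and Bruna. So, as $\lambda\to0$, a LISTA network of fixed depth reaches a cost that FacNet with bounded steps $\|S_k^{-1}\|$ matches only after $\Omega(1/\lambda)$ layers. The choice of the rotations $A_k$ makes no difference to this bound.

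### 3.2 The Two Synthetic Dictionaries

Let $n/m\to\delta$. Both constructions below are almost surely incoherent, and the networks may depend on the realization.

**Gaussian dictionary.** Take independent $N(0,1/n)$ entries. Normalizing the columns changes $D$ by $o(1)$ in spectral norm. The nonzero eigenvalues of $B$ are eventually bounded above and below, and $\nu$ is the Marchenko–Pastur law. Rotation invariance and concentration on the orthogonal group give (2).

The transform $\chi(\beta)=\int(\ell+\beta)^{-1}d\nu$ satisfies $1/\chi=\beta+\delta/(\delta+\chi)$. Since $\beta\chi=1-s$, we get $s=\delta\chi/(\delta+\chi)$. Differentiating the equation gives $-\chi'=\chi^2/(1-s^2/\delta)$. Hence
$$\operatorname{Var}_\nu\frac{\ell}{\ell+\beta}=\beta^2(-\chi'-\chi^2)=\frac{s^2(1-s)^2}{\delta-s^2},\qquad\gamma=\frac{s(1-s)}{\delta-s^2}.$$

**Adversarial dictionary.** We use the real form of the Fourier dictionary. Draw $n/2$ frequencies $\zeta$ without replacement from $\{k/m:0<k<m/2\}$, and take the rows $\sqrt{2/n}\,(\cos2\pi j\zeta)_j$ and $\sqrt{2/n}\,(\sin2\pi j\zeta)_j$. Then $B^2=(m/n)B$ and $B_{jj}=1$. Each off-diagonal entry is a sample average of cosines with mean $O(1/m)$, so Hoeffding's inequality gives (2). By Corollary 2.3,
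$$\gamma=\frac{s(1-\delta)}{\delta(1-s)}.$$

For $\delta=0.64$ and $s=1/4$, the Fourier rate is about $0.19$ and the Gaussian rate about $0.32$. This comparison is at equal $s$, which need not mean equal $\lambda$. Proposition 3.1 also applies here, so LISTA itself accelerates ISTA on this dictionary, by a factor that is unbounded as $\lambda\to0$.

## 4 Conclusions

On incoherent dictionaries with independent symmetric codes, bounded networks of depth $K$ reduce the Lasso gap to order $\gamma^K$ and no further. The Fourier dictionary has the best rate in this class, and factorizations with bounded steps do not account for the gain of LISTA at small $\lambda$.

These results take $m\to\infty$ at fixed depth, so they do not predict the curves measured at $m=100$. They also do not address whether training finds the optimal weights. We do not know whether LISTA of width exactly $m$, or FacNet with unrestricted steps, attains the rate $\gamma$.

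## References

- Ablin, Moreau, Massias, Gramfort. Learning step sizes for unfolded sparse coding. *NeurIPS*, 2019.
- Bayati, Lelarge, Montanari. Universality in polytope phase transitions and message passing algorithms. *Ann. Appl. Probab.*, 2015.
- Bayati, Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inf. Theory*, 2012.
- Beck, Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.
- Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.
- Borgerding, Schniter, Rangan. AMP-inspired deep networks for sparse linear inverse problems. *IEEE Trans. Signal Process.*, 2017.
- Çakmak, Opper. Memory-free dynamics for the TAP equations of Ising models with arbitrary rotation-invariant ensembles of random coupling matrices. *Phys. Rev. E*, 2019.
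- Celentano, Montanari, Wu. The estimation error of general first order methods. *COLT*, 2020.
- Chen, Liu, Wang, Yin. Theoretical linear convergence of unfolded ISTA and its practical weights and thresholds. *NeurIPS*, 2018.
- Dudeja, Liu, Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081, 2024.
- Dudeja, Lu, Sen. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.
- Gerbelot, Abbara, Krzakala. Asymptotic errors for convex penalized linear regression beyond Gaussian matrices. *COLT*, 2020.
- Gorini, Jones, Kunisky, Pesenti. Universality of first-order methods on random and deterministic matrices. arXiv:2604.11729, 2026.
- Gregor, LeCun. Learning fast approximations of sparse coding. *ICML*, 2010.
- Hale, Yin, Zhang. Fixed-point continuation for $\ell_1$-minimization. *SIAM J. Optim.*, 2008.
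- Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Jones, Pesenti. Fourier analysis of iterative algorithms. *ICALP*, 2025.
- Liu, Chen, Wang, Yin. ALISTA: Analytic weights are as good as learned weights in LISTA. *ICLR*, 2019.
- Ma, Ping. Orthogonal AMP. *IEEE Access*, 2017.
- Manoel, Krzakala, Varoquaux, Thirion, Zdeborová. Approximate message-passing for convex optimization with non-separable penalties. Preprint, 2018.
- Moreau, Bruna. Understanding trainable sparse coding via matrix factorization. *ICLR*, 2017a. arXiv:1609.00285.
- Moreau, Bruna. Understanding the learned iterative soft thresholding algorithm with matrix factorization. arXiv:1706.01338, 2017b.
- Nualart, Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.*, 2005.
- Rangan, Schniter, Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

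## A Trees and Depth

In this appendix $Q$ is any sequence of symmetric $m\times m$ matrices with
$$\|Q\|=O(1),\qquad \mu:=\max(\|Q\|_{\max},\|Q^2-\mathbf I\|_{\max})\to0 .$$
Constants $C$ may depend on trees, degrees, depth and norm bounds. They never depend on $m$ or on the widths.

We call the indices of a tensor its *legs*. For $T\in(\mathbb R^m)^{\otimes p}$, let $\mathcal I(T)=\sum T_{k_1\dots k_p}{:}g_{k_1}\cdots g_{k_p}{:}$ be its Wick polynomial. Let $\Pi_d$ be the $L^2$ projection onto polynomials in $g$ of degree at most $d$. We use the following standard facts (Janson, 1997).

- The product $\mathcal I(T)\mathcal I(T')$ is the sum, over partial matchings between the legs of $T$ and $T'$, of $\mathcal I$ applied to the contracted tensor. Its mean is the sum over perfect matchings.
- A polynomial $v$ of degree at most $d$ satisfies $\mathbb E[\mathcal I(T)v]=\mathbb E\langle T,\nabla^pv\rangle$, $\ \mathbb E|\nabla v|^2\le d\,\mathbb Ev^2$ and $\mathbb Ev^4\le9^d(\mathbb Ev^2)^2$.
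- We have $\nabla\Pi_d=\Pi_{d-1}\nabla$ and $\mathbb E(u-\Pi_du)^2\le\mathbb E|\nabla u|^2/d$.

### A.1 Tree tensors

A *tree* $\tau=(r;\tau_1,\dots,\tau_k)$ has $r\ge0$ legs at its root and an unordered list of $k\ge0$ trees, its children. We require $r+k\ge2$, except for the tree $\bullet=(1;\emptyset)$. The height is $0$ if $k=0$, and otherwise one more than the largest height of a child. With $(\mathbf e_i)$ the canonical basis, define
$$T_i^\tau=\mathbf e_i^{\otimes r}\otimes Y_i^{\tau_1}\otimes\dots\otimes Y_i^{\tau_k},\qquad Y^\tau_i=\sum_jQ_{ij}T^\tau_j .$$
We call $\mathbf e_i$ and the $Y_i^{\tau}$ *factors*. Splitting the legs of a tensor into row legs and column legs turns it into a matrix.

**Lemma A.1.**

*(a) Let $X_i$ be a tensor product of factors, split with at least one column leg. Then $\|\sum_iX_i^{\mathsf T}X_i\|\le C$. In particular $|X_i|\le C$.*

*(b) If $Y_i^\tau$ has both row and column legs, then $\|Y_i^\tau\|\le C\mu$.*

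*(c) Split the legs of $T^\tau$ so that some factor has legs on both sides. Then $\sum_i(a^{\mathsf T}T^\tau_ib)^2\le C\mu^2|a|^2|b|^2$ for all $a,b$.*

*Proof.* (a) The bound on $|X_i|$ is the case where all legs are columns. We argue by induction, starting from $X_i=\mathbf e_i$. In a product, choose a factor $X_i'$ with a column leg. The other factors have bounded Euclidean norm, so $X_i^{\mathsf T}X_i\preceq C\,X_i'^{\mathsf T}X_i'\otimes\mathbf I$. Finally, the vertical stack of the $Y_i^\tau$ is $Q\otimes\mathbf I$ times the stack of the $T_j^\tau$.

(b) Here $\tau\neq\bullet$, so $T^\tau_j$ has at least two factors. We can group them as $T_j^\tau=X_j\otimes X'_j$, where $X_j$ has a row leg and $X'_j$ has a column leg. By Cauchy–Schwarz and (a),
$$|a^{\mathsf T}Y_i^\tau b|\le\mu\sum_j|(X_j^{\mathsf T}\otimes\mathbf I)a|\,|(\mathbf I\otimes X'_j)b|\le C\mu|a||b| .$$

(c) Write $T^\tau_i=Y_i\otimes X_i$, where $Y_i$ is the factor with legs on both sides. After transposing if necessary, $X_i$ has a column leg. By (b), $|a^{\mathsf T}T_i^\tau b|\le C\mu|a|\,|(\mathbf I\otimes X_i)b|$. Sum the squares and use (a). ∎

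### A.2 The limit space

Let $\mathsf g$ and $(\xi_\tau)_\tau$ be independent centered Gaussians, called *generators*, with $\mathsf g$ standard. Define recursively
$$U_\tau={:}\mathsf g^r\xi_{\tau_1}\cdots\xi_{\tau_k}{:},\qquad\mathbb E\xi_\tau^2=\mathbb EU_\tau^2 .$$
The variables $1$, $\xi_\tau$ and $U_\tau$ are exactly the Wick monomials in the generators. They form an orthogonal basis of the corresponding $L^2$ space $\mathcal H$, whose norm we write $\|\cdot\|$. Let $\mathcal T$ be the closed span of the $U_\tau$, and let $\Xi:U_\tau\mapsto\xi_\tau$ be the induced isometry. Then
$$\mathcal H=\mathbb R\oplus\mathcal T\oplus\Xi\mathcal T,$$
and each $\Xi h$ is Gaussian and independent of $\mathsf g$.

For a polynomial $h$ in the generators, define a random vector $[h]\in\mathbb R^m$ linearly by
$$[1]_i=1,\qquad[U_\tau]_i=\mathcal I(T_i^\tau),\qquad[\xi_\tau]_i=\mathcal I(Y_i^\tau).$$
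Thus $[\mathsf g]=g$ and $[\xi_\tau]=Q[U_\tau]$.

**Lemma A.2.** *Let $h,h'$ be polynomials in the generators.*

*(a) $\langle[h],[h']\rangle_m\to\mathbb Ehh'$.*

*(b) If $h=p(\mathsf g,\xi_{\tau_1},\dots)$, then $\|[h]-p(g,[\xi_{\tau_1}],\dots)\|_m\to0$, where $p$ acts coordinatewise.*

*Proof.* (a) Put $M^{\tau\tau'}=\mathbb E[U_\tau][U_{\tau'}]^{\mathsf T}$. We show by induction on the number of legs that
$$|M^{\tau\tau'}-\mathbb E(U_\tau U_{\tau'})\mathbf I|^2=o(m).$$
This is exact if either tree is $\bullet$, or if the numbers of legs differ. Otherwise, expand $M^{\tau\tau'}$ over perfect matchings of legs.

Suppose a matching spreads a factor of one tree over several factors of the other. By Lemma A.1(c), it contributes a matrix with squared Euclidean norm at most $C\mu^2m$.

The remaining matchings pair factors with factors. They give a sum, over such pairings, of entrywise products of at least two matrices $\mathbb E[\xi][\xi']^{\mathsf T}$, where $\xi,\xi'$ are generators. Each of these matrices is $\mathbf I$, $Q$, $0$, or $QMQ$ with $M$ covered by the induction. Each has bounded entries and equals $\mathbb E(\xi\xi')\mathbf I+N$ with $\sum_{ij}N_{ij}^4=o(m)$. For two such remainders, Cauchy–Schwarz gives $|N\circ N'|^2=o(m)$ and $\sum_iN_{ii}^2=o(m)$. The sum is therefore, up to the stated error, $\mathbf I$ times Wick's formula for $\mathbb EU_\tau U_{\tau'}$.

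Taking normalized traces of $M^{\tau\tau'}$, $QM^{\tau\tau'}$ and $QM^{\tau\tau'}Q$ proves (a).

(b) Let $\xi$ be a generator and $h$ a Wick monomial. Expand $[\xi]_i[h]_i$ over partial matchings. The empty matching gives $[{:}\xi h{:}]_i$. The matchings that pair all legs of $\xi$ with all legs of one factor $\xi'$ delete that factor and multiply by $\mathbb E\xi\xi'+N_{ii}$. Any other matching contracts two factors along a nonempty proper subset of the legs of one of them. By Lemma A.1(b), its tensor has norm $O(\mu)$.

The main terms are those of the Wick expansion of $\xi h$, so $\|[\xi]\circ[h]-[\xi h]\|_m\to0$. Now induct on the degree. By the fourth moment bound, multiplying an error of bounded degree by $[\xi]$ increases its norm by at most a constant factor. ∎

We write $v\sim h$, for a sequence of random vectors $v$ and $h\in\mathcal H$, if $\limsup_m\|v-[h']\|_m\to0$ as the polynomial $h'$ tends to $h$. By Lemma A.2(a) and a diagonal argument, every $h$ has such a representative. The relation is linear, and two representatives of $h$ differ by $o(1)$.

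**Lemma A.3.** *Let $v\sim h$ and $v'\sim h'$. Then $\langle v,v'\rangle_m\to\mathbb Ehh'$. If $h\in\mathcal T$, then $Qv\sim\Xi h$. If $\varphi$ is Lipschitz, then $\varphi(v)\sim\varphi(h)$.*

*Proof.* The first two claims extend from polynomials by continuity. For the third, continuity lets us assume that $h=p(\mathsf x)$ for a finite list $\mathsf x$ of generators. By Lemma A.2, the moments of $[\mathsf x]_i$, with $i$ uniform, converge to those of the Gaussian vector $\mathsf x$. Hence so do the means of all continuous functions of polynomial growth. For any polynomial $p'$ it follows that
$$\|\varphi(p([\mathsf x]))-p'([\mathsf x])\|_m\to\|\varphi(h)-p'(\mathsf x)\|.$$
Let $p'(\mathsf x)$ tend to $\varphi(h)$ and use Lemma A.2(b). ∎

From now on $Z=\psi(\mathsf g)$. Then $\bar z\sim Z$, and $Z\in\mathcal T$ because it is centered.

### A.3 Depth bounds height

**Theorem A.4.** *Let $\Phi$ be a bounded sequence of networks of depth $K$. If $\tau$ has height greater than $K$, then $\langle\Phi(x),[U_\tau]\rangle_m\to0$.*

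*Proof.* For a tree $\tau$ with $p$ legs and a smooth scalar function $v$ of $g$, set
$$\mathcal L_\tau v=\big(\langle T_i^\tau,\nabla^pv\rangle\big)_{i\le m}.$$
On vectors, $\mathcal L_\tau$ acts on each coordinate. By Lemma A.1(a), $\mathcal L_\tau\Pi_d$ is bounded on $L^2$ uniformly in $m$. We prove by induction on $k$ that
$$\|\mathcal L_\tau\Pi_dw^k\|_m\to0\quad\text{for all }d\text{ and all }\tau\text{ of height}>k.\tag{8}$$
This property is preserved by sums and bounded affine maps. It therefore passes to $\Phi$, and it proves the theorem because
$$|\langle\Phi,[U_\tau]\rangle_m|=\Big|\frac1m\sum_i\mathbb E(\mathcal L_\tau\Pi_p\Phi_i)_i\Big|\le\|\mathcal L_\tau\Pi_p\Phi\|_m .$$

*The input layer.* It suffices to treat $\bar z$. Since $\Pi_d\bar z_j$ depends only on $g_j$,
$$\|\mathcal L_\tau\Pi_d\bar z\|_m^2\le\frac Cm\sum_{i,j}T_i^\tau(j,\dots,j)^2 .$$
As $\tau$ has a child, $T_i^\tau=Y_i\otimes X_i$ with $X_i$ a nonempty product. The entries of $Y_i$ are $O(\mu)$, by Lemma A.1(b) or because they are entries of $Q$. Also $\sum_jX_i(j,\dots,j)^2\le C$. So the right side is $O(\mu^2)$.

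*Smoothing one neuron.* Let $k\ge1$, and consider a neuron $\sigma(u)$ of layer $k$. Fix $d'\ge1$ and put
$$v=\Pi_{d'}u,\qquad q=\sum_{j=1}^{d'}(2d')^{-j}|\nabla^jv|^2,\qquad\tilde w=\Psi(v,q),$$
where $\Psi(v,q)=\mathbb E_G\,\sigma(v+\sqrt qG)$. The smoothing scale $\sqrt q$ adapts to the neuron and to the input. This is what makes the argument independent of the width.

Since $\mathbb E|\nabla^jv|^2\le d'^{\,j-1}\mathbb E|\nabla u|^2$, we have
$$\mathbb Eq\le\mathbb E|\nabla u|^2/d',\qquad\mathbb E(\sigma(u)-\tilde w)^2\le4\,\mathbb E|\nabla u|^2/d' .$$
If $v$ is constant, so is $\tilde w$. Otherwise $q$ is bounded below by a positive number, because the top derivative of $v$ is a nonzero constant. Pointwise, $|\nabla^jv|\le C\sqrt q$ for every $j\ge1$. Gaussian integration by parts and $\partial_q\Psi=\frac12\partial_v^2\Psi$ give
$$|\partial_v^a\partial_q^b\Psi|\le Cq^{(1-a-2b)/2}\qquad(a+b\ge1).$$

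*A chain rule.* Let $\tau$ have height greater than $k$, and let $\tau'$ be a child of height greater than $k-1$. We claim that, pointwise,
$$|\mathcal L_\tau\tilde w|\le C\mu\sqrt q+C\sum_{j=0}^{d'}|\nabla^j\mathcal L_{\tau'}v| .\tag{9}$$
Expand $\nabla^p\tilde w$ by the formula of Faà di Bruno, and each derivative of $q$ by the Leibniz rule. This gives a bounded number of terms of the form
$$\text{const}\cdot\partial_v^a\partial_q^b\Psi\cdot\sum_{\alpha_1,\dots,\alpha_b}V_\alpha .$$
Here each $\alpha_l$ ranges over $\{1,\dots,m\}^{j_l}$ for some $1\le j_l\le d'$. The tensor $V_\alpha$ is a product of $a+2b$ *pieces*. Of these, $a$ have the form $\nabla^iv$ with $i\ge1$, and for each $l$ two have the form $\nabla^i\partial_{\alpha_l}v$ with $i\ge0$. The $p$ legs are distributed among the pieces independently of $\alpha$. Cauchy–Schwarz in each $\alpha_l$ gives
$$\sum_\alpha|V_\alpha|\le Cq^{(a+2b)/2}.$$
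In particular, all derivatives of $\tilde w$ are $O(\sqrt q)$ and hence square integrable. There are two cases.

1. The legs of $\tau'$ meet at least two pieces. Lemma A.1(c) gives $(\sum_i\langle T_i^\tau,V_\alpha\rangle^2)^{1/2}\le C\mu|V_\alpha|$. The term contributes at most $C\mu\sqrt q$.

2. The legs of $\tau'$ lie in one piece. Write $T_i^\tau=Y_i^{\tau'}\otimes X_i$, and let a dot denote contraction along the legs of $\tau'$. Since $|X_i|$ and $\|Q\|$ are bounded,
$$\sum_i\langle T_i^\tau,V_\alpha\rangle^2\le C\sum_i|Y_i^{\tau'}\cdot V_\alpha|^2\le C\sum_j|T_j^{\tau'}\cdot V_\alpha|^2 .$$
The last sum is the product of the squared norms of the pieces, with $v$ replaced by $\mathcal L_{\tau'}v$ in that one piece. After Cauchy–Schwarz in $\alpha$, the other pieces give at most $Cq^{(a+2b-1)/2}$, which cancels the bound on the derivative of $\Psi$. The term contributes at most $C|\nabla^j\mathcal L_{\tau'}v|$ for some $j$.

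This proves (9).

*Summing over the layer.* The map $g\mapsto u^k$ is $C$-Lipschitz and its Jacobian has $m$ columns. Hence $\sum_a\mathbb E|\nabla u_a^k|^2\le Cm$, whatever the width. Each $\mathcal L_{\tau'}v$ is a polynomial of degree at most $d'$. So (9) and the induction hypothesis give
$$\|\mathcal L_\tau\tilde w^k\|_m\le C\mu+C\|\mathcal L_{\tau'}\Pi_{d'}u^k\|_m\to0 .$$
Since $\mathcal L_\tau\Pi_d=\Pi_{d-p}\mathcal L_\tau$, also $\|\mathcal L_\tau\Pi_d\tilde w^k\|_m\to0$. Therefore
$$\limsup_m\|\mathcal L_\tau\Pi_dw^k\|_m\le C'\limsup_m\|w^k-\tilde w^k\|_m\le C''/\sqrt{d'},$$
where $C'$ and $C''$ do not depend on $d'$. Letting $d'\to\infty$ proves (8). ∎

## B Proofs

We will use one scalar identity twice. Let $\eta$ be Lipschitz and $r=Z+\sqrt tG$. Put $M=\mathbb E(\eta(r)-Z)^2$ and $d=\mathbb E\eta'(r)$. Stein's lemma gives $\mathbb E(\eta(r)-Z-d\sqrt tG)^2=M-d^2t$. So, if $d\ne1$, the function $\varphi=(\eta-d\,\mathrm{id})/(1-d)$ satisfies
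$$\mathbb E\varphi'(r)=0,\qquad\mathbb E(\varphi(r)-Z)^2=\frac{M-d^2t}{(1-d)^2}.\tag{10}$$

### B.1 Proof of Lemma 2.1

With $\chi=\int(\ell+\beta)^{-1}d\nu$, we have $\beta s/(1-s)=1/\chi-\beta$. This quantity is a weighted mean of $\ell$, so it is at most $L$. It is nondecreasing in $\beta$ by Cauchy–Schwarz, and it tends to $0$ as $s\to\delta$.

Fix $t$, and let the first equation of (5) define $\theta$ as a function of $s$. Then $\theta\beta s/(1-s)$ decreases strictly from $\infty$ to $0$ on $(0,\delta)$. The first two equations therefore have a unique solution $(s,\theta)$, which is continuous in $t$ and has $\theta\ge\lambda/L$. By (10) with $\eta=h_\theta$, the third equation reads
$$\frac{\kappa^2(M/t-s^2)}{(1-s)^2}=1 .$$

As $t\to0$, we have $\sqrt M\ge\|\min(|Z|,\lambda/L)\|-\sqrt t$ and $\kappa\ge\kappa_0$. So the left side tends to infinity.

As $t\to\infty$, the constraint $s<\delta$ forces $\theta\to\infty$. Hence $s\to\delta$, $\kappa\to\kappa_0$ and $\theta/\sqrt t\to\alpha$, where $\mathbb P(|G|>\alpha)=\delta$. Then $M/t\to\mathbb Eh_\alpha(G)^2<\delta$, because the Gaussian Poincaré inequality is strict for nonaffine functions. The left side thus has a limit below $1$, and the intermediate value theorem concludes. ∎

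### B.2 An asymptotic minimizer

Set $Q=(J/s-\mathbf I)/\kappa$. By (2) and (4), Appendix A applies.

Let $v\sim e\in\mathcal T$ with $e\neq0$, and put $\zeta=\kappa\Xi e$. Suppose $\varphi$ is odd and Lipschitz with $\mathbb E\varphi'(Z+\zeta)=0$. Then
$$\bar z-\varphi(\bar z+\kappa Qv)\ \sim\ Z-\varphi(Z+\zeta)\ \in\ \mathcal T.\tag{11}$$
The relation $\sim$ follows from Lemma A.3. The limit variable is centered by symmetry, and orthogonal to $\zeta$ by Stein's lemma. It is also orthogonal to the complement of $\zeta$ in $\Xi\mathcal T$, which is independent of $(\mathsf g,\zeta)$. So it lies in $\mathcal T$.

By (5) and (11), the map $\mathcal M(e)=Z-\phi(Z+\kappa\Xi e)$ sends the sphere $\mathcal S=\{e\in\mathcal T:\kappa^2\|e\|^2=t\}$ to itself. Write $e_{>K}$ and $e_{\le K}$ for the projections of $e$ on the trees of height greater than $K$ and at most $K$.

**Lemma B.1.** *On $\mathcal S$ we have $\|\mathcal M(e)-\mathcal M(e')\|^2\le\gamma\|e-e'\|^2$. The unique fixed point $e$ satisfies $\kappa^2\|e_{>K}\|^2=t\pi_K$, and $\pi_K\ge c\gamma^K$.*

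*Proof.* Let $\Gamma(\varrho)=\sum_jp_j\varrho^j$. If $e,e'$ have correlation $\varrho$, so do the jointly Gaussian variables $\zeta,\zeta'$. By (6), $\mathcal M(e)$ and $\mathcal M(e')$ then have correlation $\Gamma(\varrho)$. Since $1-\varrho^j\le j(1-\varrho)$ on $[-1,1]$, we get $1-\Gamma(\varrho)\le\gamma(1-\varrho)$. This is the contraction, and Banach's theorem gives the fixed point.

Let $\mathcal F_k$ be generated by $\mathsf g$ and the $\xi_\tau$ with $\tau$ of height less than $k$. Then
$$\mathbb E[e\mid\mathcal F_k]=e_{\le k},\qquad\mathbb E[\Xi e\mid\mathcal F_k]=\Xi e_{\le k-1}.$$
Put $\varrho_k=\|e_{\le k}\|^2/\|e\|^2$, so that $\varrho_{-1}=0$. Condition the identity $e=\sum_ja_j(Z)H_j(\zeta/\sqrt t)$ on $\mathcal F_k$. Mehler's formula gives $\varrho_k=\Gamma(\varrho_{k-1})$. This is the recursion for extinction probabilities, so $1-\varrho_K=\pi_K$. In particular $0<\pi_K\le\gamma^{K+1}$.

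For $\zeta,\zeta'$ with correlation $\varrho\in[0,1]$, differentiating (6) gives
$$\gamma-\Gamma'(\varrho)=\tfrac{\kappa^2}2\,\mathbb E\big(\phi'(Z+\zeta)-\phi'(Z+\zeta')\big)^2\le C\sqrt{1-\varrho}.$$
For the inequality, note that the difference vanishes unless $\theta$ or $-\theta$ separates the two arguments. This event has probability at most $C\,\mathbb E|\zeta-\zeta'|$, because $\zeta+\zeta'$ has bounded density and is independent of $(Z,\zeta-\zeta')$.

By convexity, $\pi_{k+1}\ge\Gamma'(\varrho_k)\pi_k\ge\gamma(1-C\gamma^{k/2})\pi_k$. The product of the factors $1-C\gamma^{k/2}$ over large $k$ is positive, which proves the last claim. ∎

Choose $v\sim e$, where $e$ is the fixed point, and define
$$r=\bar z+\kappa Qv,\qquad y=h_\theta(r),\qquad u=(r-y)/\theta\in\partial\|y\|_1 .$$
The expected proportion of nonzero entries of $y$ tends to $s$.

Write $\approx$ for equality up to $o(1)$ in $\|\cdot\|_m$. By (11), $\phi(r)\approx\bar z-v$. Hence
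$$\frac{\theta u}{1-s}=r-\phi(r)\approx(\mathbf I+\kappa Q)v=\frac{Jv}s,\qquad y=\phi(r)+s(r-\phi(r))\approx\bar z-(\mathbf I-J)v .$$
Using $B(\mathbf I-J)=\beta J$ and the second equation of (5), we obtain the approximate optimality condition
$$B(\bar z-y)\approx\beta Jv\approx\lambda u.\tag{12}$$

**Lemma B.2.** *We have $\mathbb E[F(y)-F(z^*)]=o(m)$.*

*Proof.* By convexity and (12), any $f$ with $\|f\|_m=O(1)$ satisfies
$$\tfrac1m\mathbb E[F(f)-F(y)]\ge\tfrac12\|D(f-y)\|_m^2-o(1).$$
We have no such bound on $\|z^*\|_m$, so large entries of $z^*$ need a separate argument.

*A Lipschitz residual.* Let $y^\epsilon$ minimize $F+\epsilon|\cdot|^2$. Since $\epsilon|y^\epsilon|^2\le F(0)$, the last inequality applies and gives $\frac12\|D(y^\epsilon-y)\|_m^2\le\epsilon\|y\|_m^2+o(1)$. Let $\epsilon\to0$ slowly with $m$, and put $R=x-Dy^\epsilon$. Then $R\approx x-Dy$ and $D^{\mathsf T}R\approx\lambda u$.

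By monotonicity of subgradients, $R$ is 1-Lipschitz in $x$. It is also odd. Gaussian concentration therefore gives $\mathbb E\exp\langle a,R\rangle\le\exp(C|a|^2)$ for all $a$. Let $P_S$ project on the span of the atoms indexed by $S$. Integrating over a Gaussian $a$ in this span gives $\mathbb E\exp(c|P_SR|^2)\le2^{|S|}$ for a small $c>0$. Since $\binom mk\le(3m/k)^k$,
$$\mathbb E\sum_S\exp\Big(c|P_SR|^2-|S|\log\frac{12m}{|S|}\Big)\le2 .$$
By Jensen's inequality and concavity, every random set $S$ with $\mathbb E|S|\le pm$, where $p\le1$, satisfies
$$\|P_SR\|_m^2\le Cp\log(12/p)+C/m.\tag{13}$$

*Duality.* We have
$$F(z^*)\ge\big(\langle R,x\rangle-\tfrac12|R|^2\big)+\lambda\|z^*\|_1-\langle R,Dz^*\rangle .$$
The bracket has mean $\mathbb EF(y)+o(m)$, because $\langle u,y\rangle=\|y\|_1$. It remains to show that $\mathbb E\langle R,Dz^*\rangle\le\lambda\mathbb E\|z^*\|_1+o(m)$.

*Truncation.* Comparing $z^*$ with $\bar z$ and with $0$ gives $\|z^*\|_1\le\|\bar z\|_1$ and $|Dz^*|\le2|x|$. Set
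$$b_j=\frac1m\sum_i\mathbb E\min\big(2^{-j}(z^*_i)^2,\,2^j\big).$$
Summing geometric series gives $\sum_jb_j\le4\mathbb E|Z|$. Fix a large integer $N$. For each $m$, choose $j\in[N,2N]$ with $b_j\le C/N$. Write $z^*=z'+z''$, where $z''$ keeps the entries in $S=\{i:|z_i^*|>2^j\}$. Then
$$\|z'\|_m^2\le C2^j/N,\qquad\mathbb E|S|\le Cm2^{-j}/N .$$

Since $\|z'\|_m$ is bounded and $D^{\mathsf T}R\approx\lambda u$, we get $\mathbb E\langle R,Dz'\rangle\le\lambda\mathbb E\|z^*\|_1+o(m)$. Next, (13) gives $\|P_SR\|_m^2\le C2^{-j}+o(1)$, while $\|Dz''\|_m^2\le C(1+2^j/N)$. Therefore
$$\langle R,Dz''\rangle_m=\langle P_SR,Dz''\rangle_m\le C/\sqrt N+o(1),$$
with $C$ independent of $N$. Let $N\to\infty$. ∎

### B.3 Proof of Theorem 2.2(i)

Optimality of $z^*$ gives $F(f)-F(z^*)\ge\frac12|D(f-z^*)|^2$ for every $f$. Taking $f=y$ and using Lemma B.2 shows that $Dz^*\approx Dy$. So it suffices to bound $\|D(\Phi-y)\|_m$ from below, and we may pass to a subsequence on which this norm is bounded.

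Let $w\sim e_{>K}$. The vector $B(\Phi-\bar z)=B\Phi-D^{\mathsf T}x$ is the output of a bounded network of depth $K$, and its norm $\|\cdot\|_m$ is bounded. Approximate $e_{>K}$ by finite sums of trees of height greater than $K$. Theorem A.4 then gives
$$\langle B(\Phi-\bar z),w\rangle_m\to0 .$$
By (12), $B(\bar z-y)\sim\beta s(e+\kappa\Xi e)$. Since $\Xi e$ is orthogonal to $\mathcal T$,
$$\langle B(\bar z-y),w\rangle_m\to\beta s\|e_{>K}\|^2 .$$
Adding the two limits gives $\langle D(\Phi-y),Dw\rangle_m\to\beta s\|e_{>K}\|^2$. By Cauchy–Schwarz and Lemma B.1,
$$\liminf_m\tfrac12\|D(\Phi-y)\|_m^2\ge\frac{\beta^2s^2}{2L}\|e_{>K}\|^2=\frac{\beta^2s^2t}{2L\kappa^2}\,\pi_K\ge c\gamma^K .\qquad∎$$

### B.4 Proof of Theorem 2.2(ii)

The argument of $\varphi_k$ in (7) equals $\bar z+\kappa Q(\bar z-z_k)$. Let $\mathcal V$ be the linear span of the soft thresholds, that is, the odd continuous functions with finitely many linear pieces.

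Suppose $\bar z-z_k\sim e_k\in\mathcal T$, and call $t_k=\kappa^2\|e_k\|^2$ the *level*. Initially $e_0=Z$. Call $\varphi_k\in\mathcal V$ *admissible* if $\mathbb E\varphi_k'(Z+\sqrt{t_k}G)=0$. In that case (11) gives $\bar z-z_{k+1}\sim e_{k+1}\in\mathcal T$, with
$$t_{k+1}=\kappa^2\,\mathbb E\big(Z-\varphi_k(Z+\sqrt{t_k}G)\big)^2>0 .$$

*Step 1: at every level $t'\ge t$, some $\eta\in\mathcal V$ has risk $\mathbb E(\eta(Z+\sqrt{t'}G)-Z)^2<\omega t'$, where $\omega=1/(1+\kappa^2)$.*

At level $t$, the function $\omega\,\mathrm{id}+(1-\omega)\phi$ has risk $\omega^2t+(1-\omega)^2t/\kappa^2=\omega t$. It equals $\mathrm{id}-a(\mathrm{id}-h_\theta)$ with $a=(1-\omega)/(1-s)>0$. At level $t'$, replace $\theta$ by $\alpha\sqrt{t'}$, where $\alpha=\theta/\sqrt t$. By Stein's lemma, the risk divided by $t'$ is
$$1-2a\,\mathbb P(|X|\le\alpha)+a^2\,\mathbb E\min(X^2,\alpha^2),\qquad X=Z/\sqrt{t'}+G .$$
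As $t'$ grows, $|X|$ decreases stochastically, so this ratio is at most $\omega$. The posterior mean of $Z$ is real analytic and our function has a kink, so the posterior mean has strictly smaller risk. It is odd, hence an $L^2$ limit of elements of $\mathcal V$.

*Step 2: the level $t$ is reached in finitely many admissible steps.*

Let $\mathcal R$ be the set of levels reached after one or more admissible steps. It is closed upwards, since we may add to the last activation any multiple of a nonzero admissible function.

Suppose $t_*=\inf\mathcal R\ge t$. Take $\eta$ from Step 1 at level $t_*$, with risk $\omega't_*$ where $\omega'<\omega$. Its mean derivative $d$ satisfies $d^2\le\omega'<1$. By (10), its admissible version leads to the level
$$\kappa^2t_*\,\frac{\omega'-d^2}{(1-d)^2}\ \le\ \kappa^2t_*\,\frac{\omega'}{1-\omega'}\ <\ t_* .$$
The first inequality is equivalent to $(\omega'-d)^2\ge0$. The risk and the mean derivative of $\eta$ are continuous in the level. The same construction therefore leads from a level of $\mathcal R$ close to $t_*$ to a level below $t_*$, a contradiction. So $t_*<t$, and $t\in\mathcal R$.

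*Step 3: contraction.*

After a fixed number $k_0$ of layers, $e_{k_0}\in\mathcal S$. Use $\varphi_k=\phi$ for the next $j$ layers. Lemma B.1 gives $\kappa^2\|e_{k_0+j}-e\|^2\le4t\gamma^j$. One more layer with activation $h_\theta$ produces $f$ with $\limsup_m\|f-y\|_m^2\le4t\gamma^j$.

Finish with an ISTA step $f^+$ of size $1/L$. For every point $y'$, Lemma 2.3 of Beck & Teboulle (2009) gives
$$F(f^+)-F(y')\le\tfrac L2\big(|f-y'|^2-|f^+-y'|^2\big).\tag{14}$$
Take $y'=y$ and use Lemma B.2. At depth $K=k_0+j+2$, the limiting gap is at most $2Lt\gamma^{K-k_0-2}$. Only finitely many distinct layers occur, so the norms and the ratio of the width to $m$ are bounded independently of $K$. For $K<k_0+2$, use the zero network and enlarge $C$. ∎

### B.5 Proof of Proposition 3.1

(i) With $M_k=A_k^{\mathsf T}S_kA_k$, a FacNet step reads
$$z_{k+1}=z_k-M_k^{-1}(Bz_k-D^{\mathsf T}x+\lambda v_k),\qquad|v_k|\le\sqrt m .$$
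Write $z_k=W_kx+w_k$, where $W_kx$ solves this recursion without the term $\lambda v_k$. Then $w_0=0$, and $\Delta_k=w_{k+1}-w_k$ satisfies $M_k\Delta_k=-Bw_k-\lambda v_k$. Since $M_k\succeq B$,
$$|Dw_{k+1}|^2-|Dw_k|^2\le-\Delta_k^{\mathsf T}M_k\Delta_k+2\lambda\sqrt m\,|\Delta_k| .$$
Summing over $k$ and using Cauchy–Schwarz,
$$\Big(\sum_k|\Delta_k|\Big)^2\le\Sigma\sum_k\Delta_k^{\mathsf T}M_k\Delta_k\le2\lambda\Sigma\sqrt m\sum_k|\Delta_k| .$$
Hence $\|w_K\|_m\le2\lambda\Sigma$. So FacNet stays close to the linear encoder $N\bar z$, where $N=W_KD$ and $\|W_K\|=O(1)$.

Apply Appendix A with $Q=(P/\delta-\mathbf I)/\kappa_0$. Then $Q\bar z\sim\xi:=\Xi Z$, a Gaussian of variance $V=\mathbb EZ^2$. Let $\varphi$ be odd and Lipschitz with $|\varphi|\le1$. The variable $\varphi(\xi)-\mathbb E[\varphi'(\xi)]\,\xi$ lies in the closed span of trees of positive height. Theorem A.4 at depth $0$ gives
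$$\tfrac1m\mathbb E\|N\bar z\|_1\ge\langle\varphi(Q\bar z),N\bar z\rangle_m=\mathbb E[\varphi'(\xi)]\,\langle Q\bar z,N\bar z\rangle_m+o(1).$$
Since $NP=N$, we have $\operatorname{tr}(QN)=\kappa_0\operatorname{tr}(PN)$. Therefore
$$\langle Q\bar z,N\bar z\rangle_m=\kappa_0\langle P\bar z,N\bar z\rangle_m\ge\kappa_0\big(\delta V-\sqrt{\delta V}\,\|P(N\bar z-\bar z)\|_m\big)-o(1).$$
Let $\varphi$ approach the sign function, so that $\mathbb E\varphi'(\xi)\to\sqrt{2/(\pi V)}$. This yields
$$\tfrac1m\mathbb E\|N\bar z\|_1\ge\ell_0-\|P(N\bar z-\bar z)\|_m-o(1).$$
Replacing $N\bar z$ by $z_K$ on both sides costs at most $4\lambda\Sigma$. With $X=\|P(z_K-\bar z)\|_m$, we conclude that
$$\tfrac1m\mathbb EF(z_K)\ge\tfrac12L_0X^2+\lambda(\ell_0-X-4\lambda\Sigma)-o(1).$$
Minimizing over $X$ proves (i).

(ii) We use a threshold unrelated to $\lambda$, as in continuation methods (Hale et al., 2008). Run $k=K-1$ ISTA steps on the cost $F'$ with regularization $\lambda'=k^{-2/3}$. By (14), $F'$ is nonincreasing along the iterates. Summing (14) with $y'=\bar z$ gives
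$$\tfrac12|x-Dz_k|^2+\lambda'\|z_k\|_1\le\lambda'\|\bar z\|_1+\frac{L|\bar z|^2}{2k}.$$
Hence $\frac1m\mathbb E\|z_k\|_1\le\mathbb E|Z|+Ck^{-1/3}$ and $\|x-Dz_k\|_m\le Ck^{-1/3}$.

The last layer has threshold $0$ and computes $z_K=z_k+D^\dagger(x-Dz_k)$. Its residual is zero. Since $\|D^\dagger\|\le L_0^{-1/2}$, it adds at most $Ck^{-1/3}$ to the mean $\ell_1$ norm per atom. ∎
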